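# A sharp threshold for the maintenance of neuronal assemblies by local plasticity in weakly coupled spiking networks

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Internally generated spike correlations have been proposed to maintain neuronal assemblies. We determine when they can do so while synapses are continually replaced. We study a dense, weakly coupled network of linear stochastic neurons with homeostatically fixed rates and a fixed number of assemblies of size $\kappa\to\infty$. Activity arrives in independent bouts, and weights are updated between long epochs of bouts. The connections between each pair of neurons are erased at random, after $T=\theta\kappa^2$ bouts on average.

We compute a sharp threshold $\theta_c$. If $\theta<\theta_c$, every local plasticity rule loses the contrast between within- and cross-assembly weights in a bounded number of synaptic lifetimes. This holds even if a synapse can store its pre- and postsynaptic spike trains and compute any function of them. If $\theta>\theta_c$, a pair-based spike timing rule, with suitably chosen inhibition and initial weights, keeps every neuron in its assembly for $\exp(c\sqrt\kappa)$ synaptic lifetimes. In this model, spike pairs therefore attain the best threshold available to any local rule. We also prove that maintenance by any local rule requires noise correlations of order at least $T^{-1/2}$.

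## 2 Introduction

A neuronal assembly stores a memory in the synapses among its members, yet those synapses may be short-lived. Dendritic spines in mouse CA1 have an estimated lifetime of one to two weeks [1]. For an assembly to outlast them, each new synapse must find out from the activity it sees whether its two neurons belong together.

Ocker and Doiron proposed that fine-timescale noise correlations maintain learned structure [2]. They combined linear response theory [3–5] with the averaged theory of spike timing–dependent plasticity (STDP) [6,7]. In their model, trained assemblies generate correlations that reinforce the assemblies, with no help from differences in firing rate. When the correlations are held at their untrained values, the structure decays. Their theory concerns the mean drift of one rule, retains only short paths through the network, and does not describe equilibrium weights.

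Other models maintain connectivity through reactivation [8–11], noise-driven rehearsal [12], or symmetric STDP [13,14], and some allow the assemblies to drift [14,15]. These studies analyze or simulate particular rules, as do the stochastic theories of STDP in [16–18]. Bounds that cover a whole class of synapse models are known when plasticity events are imposed from outside [19]. They do not address the loop in which connectivity generates the evidence used to repair it.

This leaves open how much the mechanism of [2] can accomplish. Correlations in an asynchronous network are weak, and a synapse has only its own lifetime in which to measure them. When STDP fails, a rule based on triplets, calcium or hidden synaptic states might still succeed.

Here we settle this question for large, weakly coupled linear networks with fixed rates, independent bouts of activity and slowly updated weights. We find a critical synaptic lifetime, proportional to the square of the assembly size, below which every local rule fails. Above it, a pair-based rule succeeds, given suitable inhibition and initial weights. Both results concern the stochastic spiking network and include paths of all lengths. To our knowledge, this is the first sharp threshold for assembly maintenance that holds over all local rules.

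## 3 Results

### 3.1 A network in which no synapse lasts

We divide $N$ neurons uniformly at random into $M\ge2$ assemblies of size $\kappa=N/M$. Let $e_{ij}=1$ if neurons $i$ and $j$ share an assembly, and $e_{ij}=0$ otherwise. All limits are $N\to\infty$ with the other parameters fixed.

**Activity.** A *bout* of spontaneous activity has $B\ge2$ time bins. Given the earlier bins, neurons spike independently in bin $u$, with

$$
\mathbb P\big(y_i(u)=1\mid\text{past}\big)=\Big[r+\sum_jW_{ij}\sum_{v<u}h(u-v)\big(y_j(v)-r\big)\Big]_0^1 .\tag{1}
$$

The brackets clip to $[0,1]$. Subtracting $r\in(0,1)$ from the inputs represents firing rate homeostasis. The synaptic filter $h$ is nonnegative. We write $H$ for the $B\times B$ matrix with entries $h(u-v)\mathbf 1_{u>v}$, and assume $H\ne0$. The couplings are

$$
W_{ij}=\frac1\kappa\Big(\frac{g}{p_0}A_{ij}w_{ij}-g_I\Big),\qquad W_{ii}=0 .\tag{2}
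$$

Here $A_{ij}\in\{0,1\}$ indicates a synapse from $j$ to $i$, and $w_{ij}\in[0,1]$ is its plastic weight. The constants $g>0$ and $g_I\ge0$ are the maximal excitatory gain and the strength of uniform inhibition. The pairs $(A_{ij},A_{ji})$ are drawn independently from any exchangeable law with $\mathbb P(A_{ij}=1)=p_0>0$. This allows any degree of reciprocity.

**Turnover.** Weights are constant during an *epoch* of $n$ conditionally independent bouts. Epochs are numbered $t=0,1,\dots$. We call an unordered pair of neurons a *contact*. After each epoch, each contact is independently erased with probability $q\in(0,1)$: its anatomy $(A_{ij},A_{ji})$ is redrawn and its internal state is lost. We set $n=\lfloor q\theta\kappa^2\rfloor$ with $\theta>0$, so that the mean lifetime is

$$T=n/q\sim\theta\kappa^2\ \text{bouts}.$$

The *age* of a contact is the number of complete epochs since its last erasure. In the steady state it is a geometric variable $\ell$, with $\mathbb P(\ell=k)=q(1-q)^k$ for $k\ge0$.

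**Plasticity.** A *local rule* sets $w_{ij}(t)$ to an arbitrary measurable function of:

- the spike trains of $i$ and $j$ from the contact's last erasure to the start of epoch $t$;
- the contact's age, anatomy and private random seeds;
- $e_{ij}$, if the contact has never been erased.

The last item represents training. The function may depend on $N$ and $t$, but it is the same for all ordered pairs. We impose no continuity or complexity condition on it.

We measure assembly structure by the normalized contrast

$$
p_\Delta(t)=\frac1{p_0}\Big(\operatorname*{mean}_{i\ne j,\ e_{ij}=1}A_{ij}w_{ij}-\operatorname*{mean}_{e_{ij}=0}A_{ij}w_{ij}\Big).
$$

### 3.2 Indirect correlations set a threshold for maintenance

For $B\times B$ matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Frobenius inner product and norm. To leading order, the correlation coefficients between the bins of two distinct neurons form the matrix $\mathbf C_{ij}/\kappa$, where

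$$
\mathbf C_{ij}=\kappa\sum_{a+b\ge1}\big(W^a(W^\top)^b\big)_{ij}\,H^a(H^\top)^b
=\kappa W_{ij}H+\kappa W_{ji}H^\top+\tilde{\mathbf C}_{ij}\tag{3}
$$

(Methods, Lemma 1). The sum is finite because $H^B=0$. The first two terms come from the contact's own synapses, whose weights it already knows. The *indirect* part $\tilde{\mathbf C}_{ij}$ contains the terms with $a+b\ge2$, including common input.

In a block-structured network with contrast $m$, the indirect parts for within- and cross-assembly pairs differ by

$$
\Gamma(m)=\sum_{a+b\ge2}(gm)^{a+b}H^a(H^\top)^b .
$$

Let $\Phi$ be the standard Gaussian distribution function, and define

$$
J(m)=|\Gamma(m)|^2,\qquad \Psi(x)=\mathbb E\Big[2\Phi\big(\tfrac12\sqrt{q\ell x}\big)-1\Big].
$$

Informally, $\Psi(\theta J(m))$ measures how well a contact of random age can tell the two kinds of pair apart. A contrast can reproduce itself only if this quantity is at least $m$. This motivates the definitions

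$$
\boxed{\ \theta_c=\min_{0<m<1-q}\frac{\Psi^{-1}(m)}{J(m)}\ }\qquad
m_+(\theta)=\max\{m\in[0,1]:\Psi(\theta J(m))\ge m\}.\tag{4}
$$

The function $\Psi$ increases continuously from $0$ to $1-q$ and satisfies $\Psi(x)\le\sqrt{x/2\pi}$. Also $0<J(m)\le m^4J(1)$ on $(0,1]$. The ratio in (4) therefore diverges at both endpoints and has a positive minimum, attained at some $m_c>0$. It follows that $m_+=0$ for $\theta<\theta_c$, and $m_+\ge m_c$ for $\theta\ge\theta_c$.

With the normalization (2), $\theta_c$ does not depend on the firing rate, the number of assemblies, the connection probability or the reciprocity.

### 3.3 No local rule maintains assemblies below the threshold

Set $m_0=1$ and

$$
m_t=(1-q)^t+\sum_{k=0}^{t-1}q(1-q)^k\Big[2\Phi\Big(\tfrac12\Big(q\theta\sum_{s=t-k}^{t-1}J(m_s)\Big)^{1/2}\Big)-1\Big].\tag{5}
$$

**Theorem 1.** *In the model of Section 3.1, take any inhibition $g_I$ and any sequence of local rules. For every fixed $t$ and $\varepsilon>0$,*

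$$\mathbb P\big(|p_\Delta(t)|>m_t+\varepsilon\big)\to0\qquad(N\to\infty).$$

*Moreover, $\limsup_{t\to\infty}m_t\le m_+(\theta)$. If $\theta<\theta_c$, then $m_t\le C(1-q)^t$, with $C$ independent of the rule.*

The fraction of trained contacts that remain at epoch $t$ is $(1-q)^t$. Below threshold, plasticity can improve on this passive decay by at most a constant factor.

The main difficulty is that all synapses of a neuron see the same spike train. A rule can use that train to coordinate them, to create new groups of neurons, or to write information into a neuron's autocorrelation. The resulting network need not resemble a block matrix. The proof shows that none of these strategies beats (5).

### 3.4 Spike pairs maintain assemblies above the threshold

Let $\chi_i\in\mathbb R^B$ have entries $(y_i(u)-r)/\sqrt{r(1-r)}$. Define the correlogram of an epoch, and a scale factor, by

$$X_{ij}=n^{-1/2}\sum_{\text{bouts}}\chi_i\chi_j^\top,\qquad \nu=\sqrt{q\theta}.$$

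Let $L$ be a symmetric $B\times B$ learning window. Each contact holds one number $z_{ij}=z_{ji}$, which is reset to zero at erasure. Its weights and its update after each epoch are

$$
w_{ij}=w_{ji}=\psi(z_{ij}),\qquad
z_{ij}\leftarrow z_{ij}+\langle L,X_{ij}\rangle-\nu\langle L,H\rangle\,\kappa(W_{ij}+W_{ji})-\nu\vartheta .\tag{6}
$$

The term $\langle L,X_{ij}\rangle$ is a sum of spike pair, single-spike and constant contributions, as in [6]. The next term is a linear weight decay that cancels the correlations caused by the contact itself. The last is a constant depression.

**Theorem 2.** *Let $L$ be symmetric, with nonnegative entries and $|L|=1$. Suppose that $m\in(0,1)$ satisfies*

$$\Psi\big(\theta\langle L,\Gamma(m)\rangle^2\big)>m.\tag{7}$$

*Then there exist $m_*\in(m,1)$, a smooth increasing $\psi:\mathbb R\to[0,1]$, constants $\vartheta$ and $g_I$, and two initial laws, all independent of $N$, with the following property. Draw the $z_{ij}(0)$ independently from the law indexed by $e_{ij}$, and run (6). For each $\varepsilon>0$ there is $c>0$ such that, for large $N$, with probability at least $1-e^{-c\sqrt N}$,*

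$$
\Big|\frac1{\kappa p_0}\sum_{j\in\mathcal S,\ j\ne i}A_{ij}(t)w_{ij}(t)-\frac{1\pm m_*}2\Big|\le\varepsilon
$$

*for all $t\le e^{c\sqrt N}$, all neurons $i$ and all assemblies $\mathcal S$. The sign is $+$ if $i\in\mathcal S$ and $-$ otherwise.*

*For every $\theta>\theta_c$, condition (7) holds with $m=m_c$ and $L=\Gamma(m_c)/|\Gamma(m_c)|$.*

The inhibition used is $g_I=g/2-gm_*(1/2-1/M)$. For two assemblies this is simply $g/2$.

Theorems 1 and 2 show that the threshold is sharp. Below it, the contrast falls under any fixed positive level within a number of epochs that does not grow with $N$. Above it, the assemblies can survive $e^{c\sqrt N}$ epochs, during which every contact is replaced many times.

The best sustainable contrast is also determined. For $\theta_c\le\theta'<\theta$, we may apply Theorem 2 with $m=m_+(\theta')$ and $L\propto\Gamma(m)$. Rule (6) therefore comes arbitrarily close to the upper bound $m_+(\theta)$ wherever the monotone function $m_+$ is continuous. This excludes at most countably many $\theta$.

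### 3.5 Maintained assemblies require noise correlations

Our next result shows that the role proposed for noise correlations in [2] is necessary for every local rule in this model.

**Theorem 3.** *Take any $g_I$ and any sequence of local rules, and fix $t$ and $D\ge0$. Suppose that for each $s<t$ there is a deterministic set of matrices of diameter at most $D$, possibly depending on $N$, whose distance from $\tilde{\mathbf C}_{12}(s)$ tends to zero in probability. Then, for every $\varepsilon>0$,*

$$\mathbb P\big(|p_\Delta(t)|>(1-q)^t+\Psi(\theta D^2)+\varepsilon\big)\to0 .$$

The actual correlation coefficients are smaller by a factor $\kappa$. Once the trained contacts are gone, holding a contrast $m$ thus requires indirect correlations whose spread across pairs is at least

$$D/\kappa\ \ge\ \sqrt{\Psi^{-1}(m)/T}$$

to leading order.

### 3.6 Synaptic lifetime limits assembly size

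The threshold becomes explicit in further limits, taken after $N\to\infty$. As $q\to0$, weights are updated many times per lifetime and $q\ell$ becomes exponentially distributed. For a standard Gaussian $Z$,

$$
\Psi(x)=\mathbb P(q\ell\ge4Z^2/x)\to(1+8/x)^{-1/2},\qquad
\theta_c\to\min_{0<m<1}\frac{8m^2}{(1-m^2)J(m)} .
$$

Now let bouts be long and assume $g\sum_uh(u)<1$. Away from the start of a bout, $\Gamma(m)_{uv}$ increases to a summable even function of $u-v$. By dominated convergence, the corresponding normalized window has $\langle L,\Gamma(m)\rangle^2/J(m)\to1$. A window that depends only on the spike lag is then asymptotically optimal.

For fine bins and a filter $e^{-s/\tau}/\tau$, put $\alpha=gm$. The optimal window is proportional to

$$
\frac1\tau\Big[\frac{\alpha(2-\alpha)}{2(1-\alpha)}e^{-(1-\alpha)|s|/\tau}-\alpha e^{-|s|/\tau}\Big],
$$

and the integral of its square is $\alpha^4(5-4\alpha)/[4\tau(1-\alpha)^3]$. The critical lifetime, in units of time, is then

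$$
T_c=\kappa^2\tau\,\min_{0<m<1}\frac{32\,m^2(1-gm)^3}{(1-m^2)(gm)^4(5-4gm)} .
$$

For $g=1/2$ this is about $141\,\kappa^2\tau$. With $\tau=10$ ms and a lifetime of ten days, it corresponds to assemblies of roughly 800 neurons. This number only illustrates the scale, since our theorems are asymptotic.

## 4 Discussion

### 4.1 Self-reinforcement versus collective maintenance

In the equations of [2], assemblies are reinforced by forward connections, backward connections and common input. Turnover separates these contributions. The first two can preserve the state of an existing contact, but they tell its replacement nothing. The threshold depends only on the indirect terms, and rule (6) cancels the others.

Since $\Gamma(m)$ is symmetric, the antisymmetric part of a learning window has no overlap with this signal. This suggests a function for the temporally symmetric STDP observed at recurrent CA3 synapses [20].

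Ocker and Doiron contrast the repeller that organizes timing-based learning with the attractors of rate-based learning. With bounded weights and turnover, spike timing also produces a stable structured state (Methods, Section 5.7). Its onset is discontinuous because the indirect signal is quadratic in a weak contrast.

### 4.2 Scope

The upper bound concerns a fixed number of epochs as $N\to\infty$. The lower bound starts from prepared weights, so it establishes maintenance and does not describe training by external inputs.

We assume that both directions of a contact are erased together, independently of their strength. We also exclude permanent labels stored inside neurons, direct communication between contacts, and large coordinated changes in firing rate. Any of these could permit maintenance at shorter lifetimes. In particular, Theorem 1 does not constrain models based on reactivation [8–11]. Integrate-and-fire neurons and overlapping assemblies remain open.

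## 5 Methods

### 5.1 Conventions

Constants $C,c>0$ do not depend on $N$, and $Z$ denotes a standard Gaussian of the appropriate dimension. Let $\sigma_i$ be the assembly label of neuron $i$. Let $\omega_{ij}$ collect the erasure times, anatomies and seeds of a contact. Seeds are independent and identically distributed over ordered pairs, and a contact sees both of its seeds. The $\omega_{ij}$ are independent across contacts and independent of the labels. The whole process is exchangeable in the neurons.

We write $Q$ for the reference law under which all spikes are independent Bernoulli($r$) variables. A superscript $+$ takes the strictly lower triangular part of a matrix.

We use several known methods: local asymptotic normality [21], the four-cycle test and counting argument for quasirandom graphs [22,23], adaptive composition of Gaussian tests [24], and Lindeberg replacement [25]. We prove the forms that we need.

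### 5.2 Spike train statistics at fixed weights

**Lemma 1.** *Fix $k$. Uniformly over matrices $W$ with entries $O(1/N)$, the spikes of any $k$ neurons in one bout have density $1+S/\kappa+O(N^{-3/2})$ relative to $Q$, where*

$$S=\sum_i\langle\mathbf C_{ii}^+,\chi_i\chi_i^\top\rangle+\sum_{i<j}\langle\mathbf C_{ij},\chi_i\chi_j^\top\rangle$$

*and the sums run over those neurons.*

*Proof.* Index vectors by sites $\iota=(i,u)$. Let $x=(W\otimes H)(y-r)$ be the input, and put

$$\eta=y-[r+x]_0^1,\qquad d=[r+x]_0^1-r-x,\qquad \mathcal R=(I-W\otimes H)^{-1}.$$

Then $x=(\mathcal R-I)(\eta+d)$. The matrix $\mathcal R-I$ has entries $O(1/N)$ and is strictly triangular in time. Ordered by bin and then by neuron, the $\eta_\iota$ are bounded martingale differences.

By Azuma's inequality, each coordinate of $(\mathcal R-I)\eta$ is sub-Gaussian at scale $N^{-1/2}$. If all these coordinates have modulus below $\min(r,1-r)$, induction over bins gives $d=0$. Hence $y-r=\mathcal R\eta$ outside an event of probability $O(e^{-cN})$. Since $x$ is bounded, we obtain $\mathbb E|x_\iota|^p=O(N^{-p/2})$ and $\mathbb E\eta_\iota^2=r(1-r)+O(N^{-1/2})$. For distinct sites it follows that

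$$
\mathbb E\chi_\iota=O(e^{-cN}),\qquad \mathbb E\chi_\iota\chi_{\iota'}=(\mathcal R\mathcal R^\top)_{\iota\iota'}+O(N^{-3/2}).\tag{8}
$$

Next prescribe the trains of the $k$ neurons, and let the other neurons follow (1). By causality, the required density equals

$$\mathbb E\prod_\iota\Big(1+\frac{([r+x_\iota]_0^1-r)(y_\iota-r)}{r(1-r)}\Big),$$

where the product is over the prescribed sites and the expectation is in this clamped network.

Apply the preceding argument with the $k$ rows removed from the feedback matrix. Outside an exponentially unlikely event, there is no clipping, and $x_\iota$ is a linear form in the prescribed $y-r$ and the free $\eta$. Its coefficients are $O(1/N)$ and do not depend on the prescribed values. So, up to $O(N^{-3/2})$:

- $\mathbb Ex_\iota$ is linear in the prescribed $y-r$;
- $\mathbb Ex_\iota x_{\iota'}$ does not depend on the prescribed values;
- all higher moments vanish.

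The density is therefore a polynomial of degree two, up to $O(N^{-3/2})$. Products of distinct $\chi_\iota$ form an orthonormal basis of $L^2(Q)$, so (8) identifies its coefficients. ∎

Define

$$\mathcal E(\mu,X)=\exp\big(\nu\langle\mu,X\rangle-\tfrac12\nu^2|\mu|^2\big).$$

Under $Q$, the entries of $X_{ij}$ for $i\ne j$, and those of $X_{ii}^+$, are normalized sums of bounded independent centered variables. They are uniformly sub-Gaussian by Hoeffding's inequality.

**Lemma 2.** *With the same uniformity, the spikes of the $k$ neurons in one epoch have density*

$$\prod_i\mathcal E(\mathbf C_{ii}^+,X_{ii}^+)\prod_{i<j}\mathcal E(\mathbf C_{ij},X_{ij})+o(1)\quad\text{in }L^1(Q).$$

*On bounded sets of coefficients, the product is uniformly Lipschitz as a map into $L^1(Q)$.*

*Proof.* Write the density for one bout as $1+S/\kappa+\rho$, where $\rho=O(N^{-3/2})$ and $\mathbb E_Q\rho=0$. Sum its logarithm over the $n=O(N^2)$ bouts. The sum of the $\rho$ terms has variance $O(1/N)$. Taylor expansion and Chebyshev's inequality then give

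$$\kappa^{-1}\sum_{\text{bouts}}S-\tfrac12\nu^2\,\mathbb E_QS^2+o(1)$$

in $Q$-probability. This agrees with the logarithm of the stated product up to $o(1)$ in probability.

The true density has second moment $(1+O(N^{-2}))^n=O(1)$. The product has bounded second moment by the sub-Gaussian bounds. Convergence therefore holds in $L^1$. The same bounds control the derivatives in the coefficients. ∎

### 5.3 Separating pairwise evidence from single-neuron activity

Fix $t$, and let $\xi$ denote the spike history of a neuron before epoch $t$. A *kernel* is a sequence, indexed by $N$, of functions $F(\xi,\xi')$. We call it *moderate* if it is bounded in $L^p(Q\otimes Q)$ for every finite $p$. We write $F\approx G$ if $F-G$, viewed as an integral operator on $L^2(Q)$, has norm tending to zero.

Let $X^s=X^s(\xi,\xi')$ be the correlogram in epoch $s$.

**Lemma 3.** *For $s$ in an interval of epochs, let $\mu_0^s,\mu_1^s$ be bounded matrix-valued kernels that depend only on epochs before $s$. Put $\Lambda_e=\prod_s\mathcal E(\mu_e^s,X^s)$ for $e=0,1$.*

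*(i) $\Lambda_e$ and $1/\Lambda_e$ are moderate, and $\Lambda_e\approx1$.*

*(ii) If $|\mu_1^s-\mu_0^s|\le\gamma_s$ for constants $\gamma_s$, there is a moderate kernel $\mathcal M$ with*

$$\tfrac12|\Lambda_1-\Lambda_0|\le\mathcal M,\qquad \mathcal M\approx2\Phi\Big(\tfrac\nu2\big(\textstyle\sum_s\gamma_s^2\big)^{1/2}\Big)-1 .$$

*The estimates are uniform over the $\mu_e^s$ with a given bound.*

*Proof.* Moderateness follows from the sub-Gaussian bounds.

Consider first one epoch and a continuous function $\phi$ with $|\phi(x)|\le Ce^{C|x|}$. For $F=\phi(X)-\mathbb E\phi(Z)$,

$$\|F\|_{\rm op}^4\le\mathbb E_Q\big[F(\xi_1,\xi_2)F(\xi_3,\xi_2)F(\xi_3,\xi_4)F(\xi_1,\xi_4)\big]\to0 .$$

Indeed, the entries of the four correlograms are uncorrelated and have variance one. They converge jointly to independent Gaussians by the central limit theorem, and the sub-Gaussian bounds give uniform integrability. By Arzelà–Ascoli, the convergence is uniform over families of $\phi$ that share the growth bound and are equicontinuous on compact sets.

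Now allow $\phi$ to be chosen from such a family as a function of the epochs before $s$. Let $G$ be a moderate kernel depending only on those epochs. Conditioning on them and applying Cauchy–Schwarz gives

$$\big\|G\,\big(\phi(X^s)-\mathbb E_Z\phi(Z)\big)\big\|_{\rm op}\le o(1)\,\|G\|_{L^2}.\tag{9}$$

Since $\mathbb E\,\mathcal E(\mu,Z)=1$, applying (9) from the last epoch backward proves (i).

For (ii), define

$$\Theta(x_0,x_1,v)=\tfrac12\mathbb E\big|x_1e^{\sqrt vZ-v/2}-x_0\big|,\qquad
\mathcal M=\Theta\Big(\Lambda_0,\Lambda_1,\ \nu^2\sum_s\big(\gamma_s^2-|\mu_1^s-\mu_0^s|^2\big)\Big).$$

Jensen's inequality gives $\mathcal M\ge\frac12|\Lambda_1-\Lambda_0|$. A Gaussian change of measure gives

$$\mathbb E\,\Theta\big(x_0\mathcal E(\mu_0,Z),\,x_1\mathcal E(\mu_1,Z),\,v\big)=\Theta\big(x_0,x_1,\,v+\nu^2|\mu_1-\mu_0|^2\big).$$

The function $\Theta$ is homogeneous and Lipschitz in $(x_0,x_1)$, so (9) applies after factoring out $x_0+x_1$. Working backward through the epochs yields $\mathcal M\approx\Theta(1,1,\nu^2\sum_s\gamma_s^2)$. Finally, $\Theta(1,1,v)=2\Phi(\sqrt v/2)-1$. ∎

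We call a kernel *tame* if, for every $\varepsilon>0$ and all large $N$, it is within $\varepsilon$ in $L^2$ of a step kernel. Here a step kernel is constant on products of the cells of a partition of histories, and the number of cells may depend on $\varepsilon$ but not on $N$. Lipschitz functions of finitely many tame kernels are tame.

Given a moderate function $U\ge0$ of one history, define

$$(F\circ G)(\xi,\xi')=\int F(\xi,\xi'')\,U(\xi'')\,G(\xi'',\xi')\,Q(d\xi'').$$

**Lemma 4.** *If $F$ and $G$ are moderate, then $F\circ G$ is moderate and tame. If also $F\approx0$ or $G\approx0$, then $F\circ G\to0$ in $L^2$.*

*Proof.* Moderateness follows from Hölder's inequality. The last claim follows because the Hilbert–Schmidt norm of a product is at most the operator norm of one factor times the Hilbert–Schmidt norm of the other.

For tameness, replace the integral by an average over $k$ independent samples of $\xi''$. The mean squared error is $O(1/k)$. By Markov's inequality, some choice of samples gives error $O(k^{-1/2})$ and also bounds the $L^4$ norms of the resulting $2k$ functions of one history by a constant depending only on $k$. Truncating and rounding those functions gives the step approximation. ∎

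### 5.4 The bound for arbitrary local rules

We prove the following statement by induction on $s$.

**(H$_s$)** There are a bounded matrix-valued function $\Sigma^s_\circ(\xi)$ and bounded tame matrix-valued kernels $\Sigma_0^s,\Sigma_1^s$, all depending only on epochs before $s$, such that

$$
\mathbf C_{11}^+(s)-\Sigma^s_\circ(\xi_1)\to0,\qquad \tilde{\mathbf C}_{12}(s)-\Sigma^s_{e_{12}}(\xi_1,\xi_2)\to0
$$

in probability. They satisfy $\Sigma_e^s(\xi',\xi)=\Sigma_e^s(\xi,\xi')^\top$ and

$$|\Sigma_1^s-\Sigma_0^s|\le\sqrt{J(m_s)}.\tag{10}$$

Assume (H$_s$) for all $s<t$. For $t=0$ this assumption is empty.

**Step 1: the law of finitely many neurons.** The rule expresses $W_{12}(s)$ and $W_{21}(s)$ as functions of $(\xi,\xi',\omega,e)$. Define

$$
U(\xi)=\prod_{s<t}\mathcal E\big(\Sigma^s_\circ(\xi),X^s(\xi,\xi)^+\big),
$$

$$
\Lambda_e(\xi,\xi',\omega)=\prod_{s<t}\mathcal E\big(\kappa W_{12}(s)H+\kappa W_{21}(s)H^\top+\Sigma_e^s,\ X^s\big).
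$$

For fixed $k$, the labels, contact variables and histories of $k$ neurons have density

$$\prod_iU(\xi_i)\prod_{i<j}\Lambda_{e_{ij}}(\xi_i,\xi_j,\omega_{ij})+o(1)\quad\text{in }L^1.\tag{11}$$

The reference law makes all these variables independent, with uniform labels and histories of law $Q$.

To see this, note first that $k$ labels are asymptotically independent. Then condition on all labels, all contact variables and the entire network's past before epoch $s$, and apply Lemma 2. By (H$_s$) and exchangeability, replacing the coefficients by their approximations costs $o(1)$ in expected $L^1$ norm. The resulting factor involves only the $k$ neurons and has bounded conditional integral. Multiplying over $s<t$ gives (11).

In particular, $\int U\,dQ\to1$. The factors in (11) and their reciprocals are moderate. Hence, for functions of $(\xi_1,\xi_2)$, convergence in probability under $Q\otimes Q$ is equivalent to convergence under the true law given either value of $e_{12}$. We refer to this as *contiguity*.

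**Step 2: the contrast available to one contact.** Put

$$\mathcal A_e(\xi,\xi')=\mathbb E_\omega\big[\kappa W_{12}(t)\Lambda_e\big],\qquad V=\mathcal A_1-\mathcal A_0 .$$

We claim that there are moderate kernels $V'$ and $\mathcal M$ with

$$V\approx V',\qquad |V'|\le g\mathcal M,\qquad \mathcal M\approx m_t .\tag{12}$$

Fix $\omega$. Since $\Lambda_1\approx\Lambda_0\approx1$, subtracting a constant from $\kappa W_{12}$ does not change $V$ up to $\approx$. We may therefore replace $\kappa W_{12}$ by $(gA_{12}/p_0)(w_{12}-\frac12)$.

If the contact has never been erased, its contribution is bounded in modulus by $gA_{12}/p_0$ times $\frac12(\Lambda_1+\Lambda_0)$, and $\frac12(\Lambda_1+\Lambda_0)\approx1$.

Otherwise, split $\Lambda_e=\Lambda_e^{\rm old}\Lambda_e^{\rm new}$ at the last erasure. We show that

$$(w_{12}-\tfrac12)\,\Lambda_e^{\rm new}\,(\Lambda_e^{\rm old}-1)\approx0.\tag{13}$$

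Since the erasure, the contact's weights have depended only on the new epochs. So $(w_{12}-\frac12)\Lambda_e^{\rm new}$ depends on the old epochs only through the kernels $\Sigma_e^s$. Within $\Lambda_e^{\rm new}$, replace these by bounded step kernels on a common partition, with $L^2$ error at most $\varepsilon$. By Hölder's inequality, this changes the left side of (13) by $O(\sqrt\varepsilon)$ in $L^2$.

On each product of cells, the result is the restriction of a tensor product. One factor is $\Lambda_e^{\rm old}-1$, and the other is a moderate kernel of the new epochs. Its operator norm tends to zero by Lemma 3(i). Summing over the boundedly many pairs of cells, and then letting $\varepsilon\to0$, proves (13).

The remaining kernel $(w_{12}-\frac12)(\Lambda_1^{\rm new}-\Lambda_0^{\rm new})$ has modulus at most $\frac12|\Lambda_1^{\rm new}-\Lambda_0^{\rm new}|$. The direct terms in these two products are identical, because an erased contact has no access to $e$. Lemma 3(ii) thus applies with $\gamma_s=\sqrt{J(m_s)}$.

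All estimates are uniform in $\omega$. The factor $A_{12}/p_0$ has mean one and is independent of the erasure times. Averaging over $\omega$ gives (12), with $m_t$ exactly as in (5).

**Step 3: paths through the network.** Fix $a+b=d\ge2$, and let $P=\kappa(W^a(W^\top)^b)_{12}$ at epoch $t$. This variable is bounded. Up to $O(1/N)$, it is $M^{d-1}$ times an average over paths from 1 to 2 with distinct vertices. Each path contributes the product of its $d$ scaled couplings. Define

$$K_e^{ab}=\sum_{\text{inner labels}}\mathcal A^{(1)}_{e_1}\circ\cdots\circ\mathcal A^{(d)}_{e_d}.$$

Here $e$ indicates whether the end labels agree, and $e_j$ indicates whether the labels on edge $j$ agree. The kernel $\mathcal A^{(j)}$ is $\mathcal A$ for $j\le a$, and its transpose for $j>a$.

Write $K=K^{ab}_{e_{12}}(\xi_1,\xi_2)$, and let $\tilde{\mathbb E}$ denote integration against the product in (11) with $k=2$. Uniformly over bounded functions $\phi(\xi_1,\xi_2,e_{12})$,

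$$\mathbb E[P\phi]=\tilde{\mathbb E}[K\phi]+o(1),\qquad \mathbb EP^2=\tilde{\mathbb E}K^2+o(1).\tag{14}$$

To prove this, apply (11) to one path, or to two paths with disjoint interiors. Every pair other than $\{1,2\}$ that is not on a path contributes only a factor $\mathbb E_\omega\Lambda_e\approx1$. Fix the labels and all histories except the two belonging to that pair. The other factors then form a product of a function of one history and a function of the other. The operator norm bound and Hölder's inequality allow us to replace the pair's factor by 1. After removing all such factors, integration over the inner vertices gives (14).

Let $C_P$ bound $|P|$, and let $\bar K$ be $K$ clipped to $[-C_P,C_P]$. Taking $\phi=\operatorname{sign}(K)\mathbf 1_{|K|>C_P}$ shows that $\tilde{\mathbb E}|K-\bar K|\to0$. By moderateness, $\tilde{\mathbb E}(K-\bar K)^2\to0$ as well. Taking $\phi=\bar K$ then gives $\mathbb E(P-\bar K)^2\to0$. Hence $P-K\to0$ in probability.

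We now sum over the labels. Let $E_M$ be the $M\times M$ matrix with all entries $1/M$. As a matrix indexed by labels, $\mathcal A_e$ equals

$$(M\mathcal A_0+V)E_M+V(I-E_M).$$

Since $E_M$ and $I-E_M$ are complementary projections,

$$K_1^{ab}-K_0^{ab}=V^{(1)}\circ\cdots\circ V^{(d)},$$

with the same transposition convention. The kernel $\mathcal A_0$, which contains whatever other structure the rule has created, drops out. This extends the decoupling of $p_\Delta$ found in [2]. By (12) and Lemma 4,

$$|K_1^{ab}-K_0^{ab}|\le(gm_t)^{a+b}+o(1),\tag{15}$$

with an error that tends to zero in $L^2$.

**Step 4: closing the induction.** Put $K_e=\sum_{a+b\ge2}K_e^{ab}H^a(H^\top)^b$. These kernels are tame by Lemma 4, and $K_{e_{12}}$ approximates $\tilde{\mathbf C}_{12}(t)$. Because $H$ is nonnegative, (15) gives $|K_1-K_0|\le\sqrt{J(m_t)}+o(1)$ in probability.

Let $\Sigma_0^t$ be the radial projection of $K_0$ onto a ball containing all possible values of $\tilde{\mathbf C}_{12}$. Let $\Sigma_1^t-\Sigma_0^t$ be the radial projection of $K_1-K_0$ onto the ball of radius $\sqrt{J(m_t)}$. These kernels are bounded and tame, have the required symmetry, and satisfy (10). By contiguity, the projections change the kernels only by $o(1)$ in probability.

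For $\mathbf C_{11}(t)$, the terms with $a+b=1$ vanish. Each remaining term is, up to a constant factor and an $O(1/N)$ error, an average over cycles through neuron 1. For $a+b=2$, the cycle consists of a single contact carrying a bounded function of its two couplings. The argument for (14), with one root, approximates each term by a bounded function of $(\xi_1,\sigma_1)$. This function does not depend on $\sigma_1$, since labels enter only through equalities and the other labels are averaged. This defines $\Sigma_\circ^t$ and proves (H$_t$).

**Proof of Theorem 1.** Apply the same counting argument to one edge and to two disjoint edges. The mean of $\kappa W_{ij}(t)$ over pairs with $e_{ij}=e$ is then $\langle U,\mathcal A_eU\rangle_{L^2(Q)}+o(1)$ in probability. By (12),

$$g|p_\Delta(t)|=|\langle U,VU\rangle|+o(1)\le gm_t+o(1).$$

Let $\bar m=\limsup_tm_t$. Monotonicity and dominated convergence in (5) give $\bar m\le\Psi(\theta J(\bar m))$. Thus $\bar m\le m_+(\theta)$.

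If $\theta<\theta_c$, it follows that $m_t\to0$. Using $\sqrt{J(m)}\le Cm^2$ in (5) gives

$$m_t\le(1-q)^t+C\sum_{s<t}(1-q)^{t-s}m_s^2 .$$

The discrete Grönwall inequality yields $m_t\le(1-q)^t\prod_{s<t}(1+Cm_s)$. The product is $e^{o(t)}$, so $m_t$ is summable. The product is therefore bounded. ∎

**Proof of Theorem 3.** Both values of $e_{12}$ have probability bounded away from zero. By (H$_s$) and contiguity, both $\Sigma_0^s$ and $\Sigma_1^s$ approach the given set in $Q\otimes Q$-probability. Projecting as in Step 4, we may replace (10) by $|\Sigma_1^s-\Sigma_0^s|\le D$. Steps 1 and 2 then give (12) with $m_t$ replaced by a number at most $(1-q)^t+\Psi(\theta D^2)$. We conclude as in Theorem 1. ∎

### 5.5 Parameters of the pair-based rule

We turn to Theorem 2. Put

$$f_{ab}=\langle L,H^a(H^\top)^b\rangle=f_{ba}\ge0,\qquad f(x)=\sum_{a+b\ge2}f_{ab}x^{a+b},$$

so that $f(gx)=\langle L,\Gamma(x)\rangle$. For $\psi_0(z)=\Phi(z/\varsigma)$, define

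$$\mathcal G(x)=\mathbb E\Big[2\psi_0\big(\tfrac12\nu\ell f(gx)+\sqrt\ell Z\big)-1\Big].$$

As $\varsigma\to0$, $\mathcal G(m)$ tends to the left side of (7). Fix $\varsigma$ with $\mathcal G(m)>m$.

Since $\mathcal G(1)<1$, the ratio $\mathcal G(x)/x$ first returns to 1 somewhere in $(m,1)$. By the mean value theorem, there is an earlier point $m_*>m$ at which the ratio exceeds 1 and has negative derivative. Set

$$
\alpha=gm_*,\qquad \psi=\tfrac12+\frac{m_*}{\mathcal G(m_*)}\big(\psi_0-\tfrac12\big),
$$

$$
\vartheta=f(\alpha)\Big(\frac12-\frac1M\Big),\qquad g_I=\frac g2-\alpha\Big(\frac12-\frac1M\Big).
$$

The two initial laws are those of

$$z_e^*=\nu\ell f(\alpha)\big(e-\tfrac12\big)+\sqrt\ell Z,\qquad e=0,1 .$$

They satisfy $\mathbb E\psi(z_e^*)=\frac12+m_*(e-\frac12)$.

For $k\ge1$, let $\beta_k=g\nu\,\mathbb E[\psi'(z_e^*)\mathbf 1_{\ell\ge k}]\ge0$. This does not depend on $e$, because $\psi'$ is even. Our choice of $m_*$ gives

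$$\rho:=f'(\alpha)\sum_{k\ge1}\beta_k=\frac{m_*\mathcal G'(m_*)}{\mathcal G(m_*)}<1.\tag{16}$$

Define the symmetric $N\times N$ matrices

$$\mathcal Y(W)=\kappa\sum_{a+b\ge2}f_{ab}W^a(W^\top)^b,\qquad Y(t)=\mathcal Y(W(t)).$$

By Lemma 1, the increment of $z_{ij}$ in (6) is

$$\zeta_{ij}(t)+\nu\big(Y_{ij}(t)-\vartheta\big)+O(N^{-1/2}),\tag{17}$$

where $\zeta_{ij}(t)$ is $\langle L,X_{ij}\rangle$ minus its conditional mean at the start of the epoch.

Finally, let $\Pi$ be the orthogonal projection with entries $\kappa^{-1}(e_{ij}-1/M)$, where $e_{ii}=1$. Put $Y^*=\mathcal Y(\alpha\Pi)=f(\alpha)\kappa\Pi$.

### 5.6 A mean field equation valid over long times

**Lemma 5.** *Condition on the past at the start of an epoch, and fix $i\ne j$. For $k\notin\{i,j\}$, let $\phi_k:\mathbb R^2\to\mathbb R$ be uniformly bounded together with their first three derivatives. For each $\eta>0$ there is $c>0$ such that, for large $N$,*

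$$\mathbb P\Big(\Big|\sum_k\big(\phi_k(\zeta_{ik},\zeta_{jk})-\mathbb E\phi_k(Z)\big)\Big|>\eta N\Big)\le e^{-c\sqrt N}.$$

*Proof.* The vector $(\zeta_{ik},\zeta_{jk})_k$ is a sum of $n$ independent centered increments, each with coordinates $O(1/N)$. Under $Q$, the variables $\langle L,\chi_i\chi_k^\top\rangle$ for distinct contacts are orthonormal. By Lemma 1, the covariance of an increment therefore differs from $I/n$ by $O(N^{-3})$ in each entry.

Replace the increments, one at a time, by vectors of independent uniform signs divided by $\sqrt n$. We track the expectation of

$$\Xi(x)=\exp\Big(\lambda\sum_k\phi_k(x_k)\Big),\qquad 0<\lambda<1 .$$

Along any one increment, $\Xi$ changes by a factor $e^{O(\lambda)}$. Its third derivative in that direction is at most $C(\lambda^3+\lambda^2/N+\lambda/N^2)\,\Xi$ in modulus. The absolute values of its second partial derivatives sum to at most $C(\lambda^2N^2+\lambda N)\,\Xi$.

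By Taylor's theorem, each replacement changes $\mathbb E\,\Xi$ by a factor $1+O(\lambda^3+\lambda^2/N+\lambda/N^2)$. All replacements together change its logarithm by $O(\lambda^3N^2+\lambda^2N+\lambda)$.

After the replacements, the terms indexed by $k$ are independent. Hoeffding's lemma and the central limit theorem thus give, for the original vector,

$$\log\mathbb E\,\Xi\le\lambda\sum_k\mathbb E\phi_k(Z)+o(\lambda N)+C(\lambda^3N^2+\lambda^2N+\lambda).$$

Take $\lambda=c_0N^{-1/2}$ with $Cc_0^2<\eta/2$, and apply Markov's inequality. The same argument applies to $-\phi_k$. ∎

Set $Y(s)=Y^*$ for $s<0$. Define the symmetric mean field matrix $\mathcal W(t)$ by

$$
\kappa\mathcal W_{ij}(t)=g\,\mathbb E_{\ell,Z}\,\psi\Big(\nu\sum_{s=t-\ell}^{t-1}\big(Y_{ij}(s)-\vartheta\big)+\sqrt\ell Z\Big)-g_I .\tag{18}
$$

The diagonal of $Y$ plays no part in the dynamics. We redefine it recursively by $Y_{ii}(s)=\mathcal Y(\mathcal W(s))_{ii}$, and use (18) on the diagonal too. For matrices with entries $O(1/N)$, changing the diagonal by $O(1/N)$ changes the off-diagonal entries of $\mathcal Y$ by only $O(1/N)$. Below, $\|\cdot\|_\infty$ is the largest absolute entry.

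**Lemma 6.** *For every $\eta>0$ there is $c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-c\sqrt N}$. For all $t\le e^{c\sqrt N}$, all neurons $i$ and all assemblies $\mathcal S$,*

$$\|Y(t)-\mathcal Y(\mathcal W(t))\|_\infty\le\eta,\qquad \Big|\sum_{j\in\mathcal S}\big(W_{ij}(t)-\mathcal W_{ij}(t)\big)\Big|\le\eta .$$

*Proof.* Fix $t$ and a large integer $R$, and let $t_0=\max(0,t-R)$. Condition on the labels. If $t_0>0$, condition also on the process up to the start of epoch $t_0$. We call the subsequent erasures and anatomical draws *marks*. If $t_0=0$, we include the initial states and anatomies among the marks. Marks are independent across contacts.

For $t_0\le s\le t$, define three matrices recursively:

- $\hat W(s)$ is obtained by running (17) from $t_0$ with the actual $\zeta$ and marks, but with $Y$ replaced by $\bar Y$ and the error term omitted.
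- $\bar W(s)$ is the expectation of $\hat W(s)$ when the $\zeta$ are replaced by standard Gaussians, independent of one another and of the marks.
- $\bar Y(s)=\mathcal Y(\bar W(s))$.

Under our conditioning, $\bar W$ and $\bar Y$ are deterministic. Put $E=\hat W(s)-\bar W(s)$. Each $\kappa E_{ik}$ is a bounded function of the marks and noises of one contact. It is smooth in the noises, with bounded derivatives, and has mean zero in the Gaussian model.

For $i\ne j$, consider the sums

$$\sum_{k\in\mathcal S}E_{ik},\qquad \kappa\sum_kE_{ik}\bar W_{kj},\qquad \kappa\sum_kE_{ik}E_{kj},\tag{19}$$

and their versions with either factor transposed. The terms with $k\in\{i,j\}$ contribute $O(1/N)$. Every other term depends only on the contacts $\{i,k\}$ and $\{j,k\}$, and has Gaussian mean zero.

Reveal the noises and marks one epoch at a time, averaging those not yet revealed in the Gaussian model. This writes each sum as $O(R)$ increments. Lemma 5 controls the increments due to noises, and Hoeffding's inequality controls those due to marks. For any fixed $\eta'>0$, all sums (19) for all $s\in[t_0,t]$ therefore have modulus at most $\eta'$, outside an event of probability $e^{-c'\sqrt N}$.

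Expand $\mathcal Y(\hat W)-\mathcal Y(\bar W)$ into products of $E$, $\bar W$ and their transposes. Each product contains two adjacent factors of which at least one is $E$ or $E^\top$. By (19), the product of those two factors has off-diagonal entries at most $\eta'/\kappa$, while its diagonal entries are $O(1/N)$. Hence

$$\max_{i\ne j}\big|\mathcal Y(\hat W(s))_{ij}-\bar Y_{ij}(s)\big|\le C(\eta'+1/N).$$

Since $\psi$ is Lipschitz, (17) also gives

$$\kappa\|W(s)-\hat W(s)\|_\infty\le C\sum_{t_0\le s'<s}\Big(\max_{i\ne j}|Y_{ij}(s')-\bar Y_{ij}(s')|+N^{-1/2}\Big).$$

The map $\kappa W\mapsto\mathcal Y(W)$ is Lipschitz in $\|\cdot\|_\infty$ on bounded sets, uniformly in $N$. Induction over at most $R$ epochs therefore bounds $\kappa\|W-\hat W\|_\infty$, and the off-diagonal entries of $Y-\bar Y$, by $C_R\eta'$.

Finally, compare $\bar W(t)$ with (18). If $t_0=0$, its off-diagonal entries are given exactly by (18), with $\bar Y$ in place of $Y$ at nonnegative times. If $t_0>0$, the same holds up to $C(1-q)^R/\kappa$, since $(1-q)^R$ is the probability of escaping erasure. Thus

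$$\kappa|\bar W_{ij}(t)-\mathcal W_{ij}(t)|\le C(1-q)^R+C_R\eta'\qquad(i\ne j).$$

Choosing first $R$ and then $\eta'$ gives both estimates at time $t$. The constants do not depend on $t$, so a union bound with $c=c'/3$ completes the proof. ∎

### 5.7 Stability of the maintained assemblies

**Proof of Theorem 2.** Work on the event of Lemma 6, and put $\delta(t)=Y(t)-Y^*$. For an $N\times N$ matrix $\delta$, define

$$\|\delta\|_*=\max\big\{\|P_1\delta P_2\|_\infty:\ P_1,P_2\in\{\Pi,\,I-\Pi\}\big\}.$$

The absolute row sums of $\Pi$ are at most 2. This norm is therefore equivalent to $\|\cdot\|_\infty$, uniformly in $N$.

Suppose that $\|\delta(s)\|_*\le\varepsilon_0$ for all $s<t$. This holds for $t=0$. Our choices of $\vartheta$ and $g_I$ ensure that (18) gives $\alpha\Pi$ when all past values of $Y$ equal $Y^*$. Taylor expansion, with $\mathbb E\ell^2<\infty$, gives the entrywise estimate

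$$\kappa\big(\mathcal W(t)-\alpha\Pi\big)=\sum_{k\ge1}\beta_k\,\delta(t-k)+O(\varepsilon_0^2).\tag{20}$$

For a small symmetric matrix $\Delta$, expanding the matrix powers gives

$$\mathcal Y(\alpha\Pi+\Delta/\kappa)=Y^*+\mathcal D\Delta+O(\|\Delta\|_\infty^2),$$

where

$$\mathcal D\Delta=f'(\alpha)\,\Pi\Delta\Pi+\frac{f(\alpha)}\alpha\Big(\Pi\Delta(I-\Pi)+(I-\Pi)\Delta\Pi\Big).$$

The coefficients of $f$ are nonnegative, so $f(\alpha)/\alpha\le f'(\alpha)$. Hence $\|\mathcal D\Delta\|_*\le f'(\alpha)\|\Delta\|_*$. Combining this with Lemma 6, (16) and (20),

$$\|\delta(t)\|_*\le\rho\,\varepsilon_0+C\varepsilon_0^2+C\eta .$$

Choose $\varepsilon_0$ small, and then $\eta$ small, so that the right side is at most $\varepsilon_0$. By induction, $\|\delta(t)\|_*\le\varepsilon_0$ for all $t\le e^{c\sqrt N}$.

Equation (20) and the second estimate of Lemma 6 now give

$$\sum_{j\in\mathcal S}W_{ij}(t)=\alpha\big(\mathbf 1_{i\in\mathcal S}-1/M\big)+O(\varepsilon_0+\eta).$$

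By (2) and the choice of $g_I$, this is the claimed bound once $\varepsilon_0$ and $\eta$ are small enough.

Finally, if $\theta>\theta_c$, then $\Psi(\theta J(m_c))>\Psi(\theta_cJ(m_c))=m_c$. This is (7) for $L=\Gamma(m_c)/|\Gamma(m_c)|$. ∎
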